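# Misspecified Sparse Learning from a Single Gaussian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for dependent data usually charge for the mixing time of the whole covariate vector. In high dimensions this time can exceed the length of the trajectory, even when every feature is white noise. We show that for stationary Gaussian covariates only the memory of individual features matters. If each feature has spectral density at most $\Gamma$, then Lipschitz functions of $\ell_1$-bounded linear predictors converge uniformly at the rate of $n/\Gamma$ independent samples, up to logarithmic factors. No condition is placed on the dependence between features. The rate is optimal, and it fails polynomially if either stationarity or joint Gaussianity is dropped. As an application, we learn sparse single index models with unknown link and unknown covariance from one trajectory, in polynomial time and for every information exponent.

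## 1 Introduction

We consider high-dimensional learning from one trajectory of a stationary process, as in forecasting, system identification and sequence modeling. Given covariates $x_1,\dots,x_n\in\mathbb R^p$ and 1-Lipschitz functions $\ell_1,\dots,\ell_n:\mathbb R\to\mathbb R$, the basic quantity to control is

$$D_n(B)=\sup_{\|v\|_1\le B}\Big|\frac1n\sum_{t=1}^n\big[\ell_t(x_t^\top v)-\mathbb E\,\ell_t(x_t^\top v)\big]\Big|.\tag{1.1}$$

For independent Gaussian covariates with unit variances, symmetrization and the contraction principle (Ledoux and Talagrand, 1991) bound (1.1) by a multiple of $B\sqrt{\log p/n}$. Under dependence, the standard remedy is to cut the trajectory into nearly independent blocks, which divides $n$ by the mixing time.

That remedy can be vacuous in high dimensions. Take the context windows

$$x_t=(u_{t-1},\dots,u_{t-p})^\top\tag{1.2}$$

of a Gaussian white noise $(u_t)$. Each feature is an i.i.d. sequence, yet the mixing time is $p$, and for $n\le p$ every two examples overlap. Sparsity does not remove the difficulty, since an average of $s$ adjacent features stays correlated for $s$ steps. This raises the following question.

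> Does the classical bound on (1.1) survive when only the individual features have short memory?

To our knowledge, no published result answers this question, even for (1.2). We answer it affirmatively for all stationary Gaussian processes.

The question matters most under misspecification, where residuals are functions of the covariates and martingale arguments are unavailable. We therefore also study the single index model

$$y_t=h(x_t^\top\beta,\epsilon_t),\tag{1.3}$$

with an unknown link $h$ and noise $\epsilon_t$. It includes noisy halfspaces and phase retrieval. With the design (1.2), it describes a linear filter followed by an unknown nonlinearity.

**Major Contributions.** Let $\Gamma$ bound the spectral density of each feature. Up to logarithmic factors, we prove the following.

- For every stationary Gaussian process, $D_n(B)$ is at most $B\sqrt{\Gamma/n}$. A corresponding bound holds with labels from (1.3), including discontinuous links.
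- If the link has information exponent $k$, a polynomial-time method recovers $\beta$ once $n$ exceeds $\Gamma\|\beta\|_1^{2k}$, with no eigenvalue condition. For $s$-sparse $\beta$ and well-conditioned covariance, its error is $\sqrt{\Gamma s/n}$.
- Without stationarity, or without joint Gaussianity, $D_n(B)$ can remain constant at $n\asymp B^4$ although every feature is white noise.

**Related Work.** Blocking bounds for empirical processes are given by Yu (1994) and Mohri and Rostamizadeh (2008), and Deb and Mukherjee (2024) treat slowly mixing processes. For the square loss, Ziemann and Tu (2022) and Ziemann et al. (2024) remove mixing from the leading term, but retain it in a burn-in condition. Basu and Michailidis (2015) and Wong et al. (2020) analyze the Lasso for time series. Their dependence measures concern the whole vector or its $s$-dimensional subvectors, and grow at least linearly in $s$ for (1.2).

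The closest results come from structured random matrices. Krahmer et al. (2014) treat the quadratic analogue of (1.1) by chaining in operator norm, and we use the same metric. Dirksen et al. (2017) treat $\ell_t=|\cdot|$ for randomly subsampled circulant matrices with sparsity below about $\sqrt p$. Cherapanamjeri and Nelson (2022) treat all Lipschitz functions for randomized Hadamard transforms, over the Euclidean ball and with $n>p$. We borrow their idea of conditioning on one scale at a time. Their scales are sets of coordinates in a fixed diagonalizing basis, which a general vector process lacks. We reveal the randomness gradually instead, in the spirit of stochastic localization (Eldan, 2013).

For independent Gaussian data, Plan and Vershynin (2016) solve (1.3) when $k=1$. For $k=2$ and identity covariance, Neykov et al. (2016) and Yang et al. (2017) reach error $\sqrt{s\log p/n}$ from about $s^2\log p$ samples. Chen et al. (2025) obtain sample size about $s^k$ with a matching statistical query lower bound, where $k$ is the generative exponent and $s=o(\sqrt p)$. Our estimator combines three known devices: centering the response (Li, 1992; Yang et al., 2017), Fourier weights (Zhu and Zeng, 2006), and starting from one coordinate (Wu and Rebeschini, 2021).

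**Notation.** We assume $n,p\ge3$ and put $L=\log(np)$. The average over $t=1,\dots,n$ is $\mathbb E_n$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$. With $\Sigma=\mathrm{Cov}(x_t)$, we set $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ and $\mathrm{dist}(v,w)=\min_\pm\|v\pm w\|_\Sigma$. Unless stated otherwise, $\lesssim$ hides an absolute constant.

## 2 Estimation with an Unknown Link

Throughout, $(x_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian process with $\Sigma_{jj}=1$ for all $j$. The matrix $\Sigma$ is unknown and may be singular. The $\epsilon_t$ are i.i.d. and independent of the process. We normalize $\|\beta\|_\Sigma=1$, so that $\|\beta\|_1\ge1$, and put

$$z_t=x_t^\top\beta,\qquad g(z)=\mathbb E\,h(z,\epsilon_1),\qquad \mu_m=\mathbb E[g(z_1)\mathrm{He}_m(z_1)].$$

Here $\mathrm{He}_m$ is the monic Hermite polynomial of degree $m$. The information exponent is the least $k\ge1$ with $\mu_k\ne0$.

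### 2.1 Motivation

When $k\ge2$, the response is uncorrelated with $x$. Multiplying it by a function of an *anchor* $x^\top v$ creates correlation along both $\beta$ and $v$. A weighted centering removes the second component.

**Proposition 2.1.** *Suppose $\mathbb Ey^2<\infty$. Let $G(\zeta)=\sum_{m\ge0}\mu_m\zeta^m/m!$ and $c(v)=\mathbb E[ye^{ix^\top v}]/\mathbb E[e^{ix^\top v}]$. Then*

$$\mathbb E\big[(y-c(v))e^{ix^\top v}x\big]=\alpha(v)\Sigma\beta,\qquad\alpha(v)=e^{-\|v\|_\Sigma^2/2}G'(i\beta^\top\Sigma v).\tag{2.1}$$

*Moreover, there is $c_0>0$, depending only on $k$, $\mu_k$ and an upper bound on $\mathbb Ey^2$, such that*

$$|\alpha(v)|\ge c_0|\beta^\top\Sigma v|^{k-1}\quad\text{whenever }\|v\|_\Sigma\le c_0.\tag{2.2}$$

The proof is in §B.1. By (2.1), regressing the reweighted response on $x$ gives a multiple of $\beta$ for every anchor. The anchor affects only the signal strength.

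### 2.2 Anchored Regression

Given a finite set $V$ of anchors, form for each $v\in V$ the responses

$$\widetilde y_t=(y_t-\widehat c(v))e^{ix_t^\top v},\qquad\widehat c(v)=\mathbb E_n[ye^{ix^\top v}]/\mathbb E_n[e^{ix^\top v}].$$

For both $r=\mathrm{Re}\,\widetilde y$ and $r=\mathrm{Im}\,\widetilde y$, compute

$$\widehat b\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\mathbb E_n(r-x^\top b)^2+\lambda\|b\|_1.\tag{2.3}$$

Among these $2|V|$ vectors, select one that maximizes $\|b\|_{\rm emp}=\sqrt{\pi/2}\,\mathbb E_n|x^\top b|$. Return $\mathrm{Fit}(V)=\widehat b/\|\widehat b\|_{\rm emp}$. Ratios with zero denominator are set to zero.

### 2.3 Initialization via Coordinate Anchors

Since $1=\beta^\top\Sigma\beta\le\|\beta\|_1\|\Sigma\beta\|_\infty$, some feature has correlation at least $1/\|\beta\|_1$ in magnitude with $z_t$. We try all features and then refit once:

$$\beta^{(0)}=\mathrm{Fit}(\{e_1/L,\dots,e_p/L\}),\qquad\widehat\beta=\mathrm{Fit}(\{\beta^{(0)}/L\}).\tag{2.4}$$

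This takes $2p+2$ Lasso fits. Both stages use the same data, because the trajectory may contain no two independent pieces. The analysis must therefore be uniform in the anchor.

## 3 Statistical and Computational Guarantees

Our only restriction on dependence concerns one feature at a time.

**Assumption 3.1.** *For all $j$ and $m$, the covariance matrix of $(x_{1j},\dots,x_{mj})$ has operator norm at most $\Gamma$.*

Equivalently, each feature has spectral density at most $\Gamma$, where white noise has density one. It suffices that $\sum_{t\in\mathbb Z}|\mathrm{Cov}(x_{0j},x_{tj})|\le\Gamma$. We always have $\Gamma\ge1$, and $\Gamma=1$ in (1.2).

**Theorem 3.1.** *Under Assumption 3.1, for every $B>0$ and all 1-Lipschitz $\ell_1,\dots,\ell_n$, with probability at least $1-1/(np)$,*

$$D_n(B)\lesssim L^{7/2}B\sqrt{\Gamma/n}.$$

For comparison, Gaussian concentration for one $v$ and a union bound over a sparse net give accuracy $\varepsilon$ from about $\Gamma B^4/\varepsilon^4$ samples. Theorem 3.1 needs about $\Gamma B^2/\varepsilon^2$.

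The theorem follows from a general inequality for periodic processes. Let $d=Np$ and index $\mathbb R^d$ by $\mathbb Z_N\times\{1,\dots,p\}$. Call an $N\times d$ or $d\times d$ matrix *equivariant* if it commutes with the cyclic shift of $\mathbb Z_N$. If $A$ is $N\times d$ and equivariant, then $AA^\top$ is circulant, so every row of $A$ has norm

$$|A|:=\|A\|_F/\sqrt N.$$

Let $\mathcal N(\mathcal A,\tau)$ be the least number of operator norm balls with radius $\tau$ and equivariant centers that cover $\mathcal A$.

**Proposition 3.2.** *Let $u\sim N(0,I_d)$, let $T\subseteq\mathbb Z_N$ have size $n$, and let $H\ge\max(2,\log d)$. For 1-Lipschitz functions $\ell_t$, put*

$$Z(A)=\sum_{t\in T}\big[\ell_t((Au)_t)-\mathbb E\,\ell_t((Au)_t)\big].$$

*Let $\mathcal A$ be a set of equivariant $N\times d$ matrices of operator norm at most $W$, with $\log\mathcal N(\mathcal A,\tau)\le W^2/\tau^2$ for all $\tau>0$.*

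*(i) We have $\|\sup_{A\in\mathcal A}|Z(A)|\|_{(H)}\lesssim H^{5/2}\sqrt n\,W$.*

*(ii) Suppose also that $|\ell_t|\le1$ and that $|A|\le R$ on $\mathcal A$. If $A_0$ is equivariant and $\|A_0\|\le\min(\Lambda|A_0|,\,e^HW)$ for some $\Lambda>0$, then*

$$\Big\|\sup_{A\in\mathcal A}|Z(A_0+A)|\Big\|_{(H)}\lesssim H^{5/2}\sqrt n\,\big[W+\Lambda(1+R)\big].$$

*Proof Sketch.* At scale $\tau$, we use a $\tau$-approximation of $A$ to reveal just enough of $u$ that $A$ has norm $O(\tau)$ on what remains. The resulting martingale increment has size $\tau\sqrt n$, which pays for a union bound over $\exp(W^2/\tau^2)$ approximations.

It remains to compare two matrices with the same approximation. If about $\kappa N$ directions have been revealed, then on the revealed part their outputs differ by about $\sqrt\kappa\,\|A-A'\|$ per coordinate. The unrevealed part smooths every $\ell_t$ at scale at least $\tau\sqrt\kappa$. The two factors $\sqrt\kappa$ cancel, and the increment is a sub-Gaussian process in operator norm. The full proof is in §A.1. $\square$

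Part (ii) allows $A_0$ to be exponentially large in $H$. This lets us handle the high frequencies of a discontinuous link.

**Assumption 3.2.** *There are $\Psi\ge2$ and $D\ge1$ such that $\|y_1\|_{(q)}\le\Psi q^D$ for all $q\ge1$. For all $a\ge1$, the sum of $|g(0)|$ and the total variation of $g$ on $[-a,a]$ is at most $\Psi a^D$.*

Signs, uniform quantizers, absolute values and polynomials all qualify, with or without additive sub-exponential noise.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. Let $B\ge\|\beta\|_1$ and $K=\{v:\|v\|_1\le B,\ \|v\|_\Sigma\le1\}$. Let $f$ be 1-Lipschitz, with $|f(0)|\le1$ and with $f'$ of total variation at most 2. Then, with probability $1-O(1/n)$,*

$$\sup_{v,w\in K}\Big|(\mathbb E_n-\mathbb E)\big[y\,e^{ix^\top v}f(x^\top w)\big]\Big|\le C_1L^{c_1}B\sqrt{\Gamma/n}.$$

*Here $c_1\ge4$ depends only on $D$, and $C_1$ depends only on $(\Psi,D)$.*

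In particular, the usual bound for $\ell_1$-constrained classification holds on one trajectory.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $y_t\in\{\pm1\}$ and let $\ell$ be convex and 1-Lipschitz. With probability $1-O(1/n)$,*

$$\sup_{w\in K}|(\mathbb E_n-\mathbb E)\,\ell(y\,x^\top w)|\lesssim(1+C_1)L^{c_1}B\sqrt{\Gamma/n}.$$

*Proof.* Write $\ell(ya)=\frac12[\ell(a)+\ell(-a)]+\frac y2[\ell(a)-\ell(-a)]$. Apply Theorem 3.1 to the first term, and Theorem 3.3 with $v=0$ to the second. $\square$

We now turn to the estimator (2.4).

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold and the link has information exponent $k$. Set $\lambda=L^{c_1+1}\sqrt{\Gamma/n}$. There is $C_2=C_2(\Psi,D,k,\mu_k)$ such that, if*

$$n\ge C_2\,\Gamma\,\|\beta\|_1^{2k}L^{2c_1+2k},\tag{3.1}$$

*then with probability $1-O(1/n)$,*

$$\mathrm{dist}(\widehat\beta,\beta)^2\le C_2L^{c_1+k}\|\beta\|_1\sqrt{\Gamma/n}.$$

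*If moreover $\beta$ is $s$-sparse and $\Sigma\succeq\phi I$ with $\phi>0$, then on the same event*

$$\mathrm{dist}(\widehat\beta,\beta)\le C_2L^{c_1+k}\sqrt{\Gamma s/(\phi n)}.$$

The method needs upper bounds on $\Gamma$ and $D$, but no knowledge of $h$, $k$, $s$ or $\Sigma$. For (1.2), it uses $s^k\,\mathrm{polylog}(np)$ samples and has error $\sqrt{s/n}\,\mathrm{polylog}(np)$. This error is minimax up to logarithms already for linear regression with independent data (Raskutti et al., 2011). When the information and generative exponents agree, the sample size matches that of Chen et al. (2025) for independent data.

## 4 Sharpness of the Results

The rate in Theorem 3.1 is attained up to logarithms. Take $\ell_t(a)=a$, and let one feature be autoregressive of order one with coefficient $(\Gamma-1)/(\Gamma+1)$. Its spectral density peaks at $\Gamma$, and for $n\ge\Gamma$ its sample mean has variance of order $\Gamma/n$.

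The structural hypotheses cannot simply be removed either.

**Proposition 4.1.** *Let $m\ge2$ be a power of two, and put $n=m^2$, $p=2m$, $B=2n^{1/4}$ and $\ell_t=\sin$. There is a jointly Gaussian design in which every feature is i.i.d. $N(0,1)$ and $\mathbb ED_n(B)\ge c$, for an absolute constant $c>0$. There is also a stationary process with the same two properties.*

For these parameters the bound of Theorem 3.1 is $n^{-1/4}\,\mathrm{polylog}(n)$. The construction, given in §B.2, lets a predictor choose the times at which its variance is large. A stationary Gaussian process offers no such choice.

## 5 Concluding Remarks

For stationary Gaussian covariates, the cost of dependence in $\ell_1$-constrained learning is governed by the memory of single features. This remains so under an unknown link, where it yields an efficient estimator for every information exponent. We have not optimized the logarithmic factors. We also do not know whether Theorem 3.1 holds for linear processes with non-Gaussian innovations, since the proof uses rotational invariance.

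## A Proofs of Main Results

The standard inequalities (C.1)–(C.5) are stated in §C.

### A.1 Proof of Proposition 3.2

We prove both parts together, taking $A_0=0$ in part (i). Put $\tau_j=2^{-j}(W+\|A_0\|)$, and let $J$ be the first index with $\tau_J\le We^{-H}$. Then $J\lesssim H$ and $\tau_J\ge We^{-H}/2$.

We have $|Z(A)-Z(A')|\le\sqrt n\,\|A-A'\|(\|u\|+\sqrt d)$. Hence replacing $\mathcal A$ by a maximal subset with pairwise distances above $2\tau_J$ changes the supremum by $O(\sqrt nW)$ in the norm $\|\cdot\|_{(H)}$. We may thus assume that $\mathcal B=A_0+\mathcal A$ is finite, with at most $\exp(W^2/\tau_J^2)$ elements.

For $A\in\mathcal B$ and $1\le j\le J$, choose a center $\pi_j(A)$ within distance $\tau_j$ of $A$ from a fixed minimal cover of $\mathcal B$. When $\tau_j\ge W$, take $\pi_j(A)=A_0$. A *node* of depth $j$ is a value of $(\pi_1(A),\dots,\pi_j(A))$. There are at most $\exp(2W^2/\tau_j^2)$ such nodes.

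**Step 1: clipping singular values.** We define matrices that depend only on the node. Let $M_0=I_d$, and set

$$P_j=\pi_j(A)M_{j-1},\qquad\Phi_j=\varphi_j\big((P_j^\top P_j)^{1/2}\big),\qquad\Theta_j=(I-\Phi_j^2)^{1/2},\qquad M_j=M_{j-1}\Phi_j,$$

where $\varphi_j(\sigma)=\min(1,4\tau_j/\sigma)$ and $\varphi_j(0)=1$. All these matrices are equivariant, and $\|M_j\|\le1$.

Let $r_j=\mathrm{rank}\,\Theta_j$, which is the number of singular values of $P_j$ above $4\tau_j$. The singular values of $\pi_j(A)M_j$ are those of $P_j$ clipped at $4\tau_j$. By Weyl's inequality, $AM_j$ has at least $r_j$ singular values of size at least $3\tau_j$. Hence

$$\|AM_j\|\le5\tau_j,\qquad\omega_j(A):=|AM_j|\in\big[3\tau_j\sqrt{r_j/N},\ 5\tau_j\big].\tag{A.1}$$

The first bound also holds for $j=0$. Next, $P_{j+1}$ has at least $r_j$ singular values of size at least $3\tau_j-\tau_{j+1}>4\tau_{j+1}$. Therefore $r_1\le r_2\le\dots\le r_J$.

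**Step 2: a martingale along each path.** Let $\zeta_1,\dots,\zeta_J$ be independent standard Gaussian vectors, independent of $u$. Put $u_0=u$, and at each node define

$$\xi_j=\Theta_ju_{j-1}+\Phi_j\zeta_j,\qquad u_j=\Phi_ju_{j-1}-\Theta_j\zeta_j.$$

The matrices $\Phi_j$ and $\Theta_j$ are symmetric, commute, and have squares summing to $I$. So this transformation is orthogonal, and along any fixed path $\xi_1,\dots,\xi_j,u_j$ are independent standard Gaussian vectors. Inverting it gives

$$u=m_j+M_ju_j,\qquad m_j=\sum_{i\le j}M_{i-1}\Theta_i\xi_i.$$

The covariance $S_j$ of $m_j$ is equivariant, satisfies $S_j\preceq I$, and has rank at most $r_1+\dots+r_j\le jr_j$.

Write $\ell^\omega(a)=\mathbb E\,\ell(a+\omega\gamma)$ with $\gamma\sim N(0,1)$, and put

$$F_j(A,\omega)=\sum_{t\in T}\ell_t^\omega((Am_j)_t),\qquad X_j(A,\omega)=F_j(A,\omega)-\mathbb E_{\xi_j}F_j(A,\omega).$$

Every row of $AM_j$ has norm $\omega_j(A)$. Thus $F_j(A,\omega_j(A))$ is the conditional expectation of $\sum_t\ell_t((Au)_t)$ given $\xi_1,\dots,\xi_j$. Telescoping yields

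$$Z(A)=\sum_{j=1}^JX_j(A,\omega_j(A))+\Big[\sum_{t\in T}\ell_t((Au)_t)-F_J(A,\omega_J(A))\Big].\tag{A.2}$$

Given $m_J$, the bracket is a centered $5\tau_J\sqrt n$-Lipschitz function of $u_J$. By (C.1) and (C.2), its maximum modulus over $\mathcal B$ has $\|\cdot\|_{(H)}$-norm $O(\sqrt{nH}\,W)$.

**Step 3: sub-Gaussian increments at a node.** Fix a node of depth $j$ and put $\kappa=r_j/N$. If $\kappa=0$, then $X_j=0$, so assume $\kappa>0$. Let $A$ and $A'$ belong to the node, let $\Delta=\|A-A'\|$, and let $\omega\ge3\tau_j\sqrt\kappa$. We claim that

$$\|X_j(A,\omega)-X_j(A',\omega)\|_{(q)}\lesssim\sqrt{jnq}\,\Delta\qquad\text{for all }q\ge2.\tag{A.3}$$

Let $Y$ be the Euclidean norm of the restriction of $(A-A')m_j$ to $T$. Equivariance and the rank bound give

$$\mathbb EY^2=n\,|(A-A')S_j^{1/2}|^2\le jn\kappa\Delta^2.$$

Also, $Y$ is a $\Delta$-Lipschitz function of a standard Gaussian vector. Hence $\|Y\|_{(q)}\lesssim\Delta(\sqrt{jn\kappa}+\sqrt q)$.

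If $q\ge n\kappa$, then (A.3) follows from $|F_j(A,\omega)-F_j(A',\omega)|\le\sqrt n\,Y$.

Suppose $q<n\kappa$. The gradient of $F_j(A,\omega)$ in $\xi_j$ is $\Theta_jM_{j-1}^\top A^\top w(A)$, where

$$w(A)_t=\mathbb 1\{t\in T\}\,(\ell_t^\omega)'((Am_j)_t).$$

We have $|(\ell_t^\omega)'|\le1$, and Gaussian integration by parts gives $|(\ell_t^\omega)''|\le1/\omega$. Since $\|A'M_{j-1}\|\le10\tau_j$, the gradients for $A$ and $A'$ differ in norm by at most

$$\Delta\|w(A)\|+10\tau_j\|w(A)-w(A')\|\le\Delta\sqrt n+\frac{10\tau_jY}\omega\le\Delta\sqrt n+\frac{4Y}{\sqrt\kappa}.$$

The right side has $\|\cdot\|_{(q)}$-norm $O(\Delta\sqrt{jn})$. Applying (C.2) conditionally on $\xi_1,\dots,\xi_{j-1}$ proves (A.3).

**Step 4: the maximum at one depth.** Round $\omega_j(A)$ up to a positive multiple $\bar\omega$ of $\tau_J/\sqrt n$. Since $|\ell_t^\omega-\ell_t^{\bar\omega}|\le|\omega-\bar\omega|$, this changes $X_j$ by at most $2\sqrt n\,\tau_J$.

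Partition $\mathcal B$ into classes according to the node of depth $j$ and the value $\bar\omega$. There are $e^{O(H)}$ possible values of $\bar\omega$. By (C.1), it suffices to bound the maximum within each class in the norm $\|\cdot\|_{(q)}$, for some $q\lesssim H+W^2/\tau_j^2$.

A class has diameter at most $2\min(\tau_j,W)$. Fix a representative $A'$. By (A.3) and (C.3),

$$\Big\|\max_A|X_j(A,\bar\omega)-X_j(A',\bar\omega)|\Big\|_{(q)}\lesssim\sqrt{jn}\Big[\int_0^{2W}\frac{W\,d\tau}{\max(\tau,\tau_J)}+\sqrt q\min(\tau_j,W)\Big]\lesssim H^{3/2}\sqrt n\,W.$$

For the representative, (C.2) gives

$$\|X_j(A',\bar\omega)\|_{(q)}\lesssim\sqrt{nq}\,\tau_j\max_t\|(\ell_t^{\bar\omega})'\|_\infty.\tag{A.4}$$

If $\tau_j\le W$, this is $O(\sqrt{nH}\,W)$. That covers every depth in part (i).

Now let $\tau_j>W$ in part (ii). Then $q\lesssim H$ and $\|A_0\|\ge\tau_j$. Also $\pi_1=\dots=\pi_j=A_0$, so the singular values of $A_0M_j$ are those of $A_0$ clipped at $4\tau_j$. It follows that

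$$|A_0M_j|\ge|A_0|\min(1,4\tau_j/\|A_0\|)\ge\tau_j/\Lambda.$$

Since $|(A'-A_0)M_j|\le R$, we get $\tau_j\le\Lambda(R+\bar\omega)$. Boundedness of $\ell_t$ gives $|(\ell_t^{\bar\omega})'|\le\min(1,1/\bar\omega)$. So (A.4) is $O(\sqrt{nH}\,\Lambda(1+R))$.

Summing over the $O(H)$ depths in (A.2) proves both parts. $\square$

### A.2 Proof of Theorem 3.1

**Step 1: periodization.** Let $N=n^8$, and let $x^{(0)},\dots,x^{(N-1)}$ be independent copies of the process. Define

$$\bar x_t=N^{-1/2}\sum_{a=0}^{N-1}x^{(a)}_{(t+a)\bmod N},\qquad t\in\mathbb Z_N.$$

This Gaussian process is invariant in law under cyclic shifts, and its marginal covariance is $\Sigma$. The covariance of each feature is an average of permuted covariance matrices from Assumption 3.1, so it has norm at most $\Gamma$.

For $1\le t\le n$, the summands with $a<N-n$ do not wrap around. We may therefore write

$$\bar x_t=\sqrt{1-n/N}\,x_t+\sqrt{n/N}\,x_t',$$

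where $(x_t)_{t\le n}$ has the original law and each $x_t'$ is $N(0,\Sigma)$. By (C.1),

$$\Big\|\max_{t\le n}\|\bar x_t-x_t\|_\infty\Big\|_{(L)}\lesssim n^{-7/2}\sqrt L.\tag{A.5}$$

Represent $\bar x$ as the square root of its covariance applied to $u\sim N(0,I_d)$. Then $(\bar x_t^\top v)_t=A_vu$, where $A_v$ is equivariant and linear in $v$, with

$$\|A_v\|\le\sqrt\Gamma\,\|v\|_1,\qquad|A_v|=\|v\|_\Sigma.$$

**Step 2: covering numbers.** We use Maurey's sampling argument. If $\|v\|_1\le B$, then $A_v$ is the mean of a random matrix with values in $\{0,\pm BA_{e_1},\dots,\pm BA_{e_p}\}$. By symmetrization and (C.4), the average of $m$ independent copies lies within expected distance $O(B\sqrt{\Gamma L/m})$ of $A_v$.

There are at most $(2p+1)^m$ such averages, and one ball suffices when $\tau\ge B\sqrt\Gamma$. Hence $\mathcal A=\{A_v:\|v\|_1\le B\}$ satisfies the hypothesis of Proposition 3.2 with $W=CLB\sqrt\Gamma$, for an absolute constant $C$.

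Apply part (i) with $T=\{1,\dots,n\}$ and $H=8L$. Together with (A.5), it gives $\|D_n(B)\|_{(L)}\lesssim L^{7/2}B\sqrt{\Gamma/n}$. Markov's inequality completes the proof. $\square$

### A.3 Proof of Theorem 3.3

Put $\eta=B\sqrt{\Gamma/n}\ge n^{-1/2}$ and $a=4\sqrt L$. In this proof $\widetilde O(\cdot)$ hides a factor $CL^c$, with $c=c(D)$ and $C=C(\Psi,D)$. As in Barron (1993), we reduce to exponentials by Fourier inversion.

**Step 1: exponentials.** For all $R\ge1$ and $|\theta|\le n^3$, we have

$$\Big\|\sup_{v\in RK}\big|(\mathbb E_n-\mathbb E)e^{i(\theta z+x^\top v)}\big|\Big\|_{(L)}\lesssim L^{7/2}R\eta.\tag{A.6}$$

To see this, use the construction of §A.2. Apply Proposition 3.2(ii) to sine and cosine, with

$$\mathcal A=\{A_v:v\in RK\},\qquad W=CLRB\sqrt\Gamma,\qquad A_0=\theta A_\beta,\qquad\Lambda=B\sqrt\Gamma.$$

By (A.5), periodization costs $O((n^3+R)Bn^{-7/2}\sqrt L)$, which is within the stated bound.

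**Step 2: a band-limited link.** The function $g_0=g\,\mathbb 1_{[-a,a]}$ has total variation $V=\widetilde O(1)$. Its Fourier transform is thus bounded by $V\min(2a,1/|\theta|)$.

Fix a real Schwartz function $\psi$ with integral one and Fourier transform supported in $[-1,1]$. Let $g_1$ be the convolution of $g_0$ with $n^3\psi(n^3\,\cdot)$. Then

$$g_1(z)=\int_{|\theta|\le n^3}e^{i\theta z}\varrho(\theta)\,d\theta,\qquad\int|\varrho|=\widetilde O(1),\qquad\int|g_1-g_0|\lesssim Vn^{-3}.$$

Let $\chi=(g-g_1)(z)$. Since $\mathbb P(|z|>a)\le2n^{-8}$, we have $\mathbb E|\chi|=\widetilde O(n^{-3})$. Also $\|\chi\|_{(2)}=\widetilde O(1)$. By Cauchy–Schwarz,

$$\mathbb E\big[|\chi|(1+\|x\|_\infty)\big]\le(\mathbb E|\chi|)^{1/2}\big(\mathbb E[|\chi|(1+\|x\|_\infty)^2]\big)^{1/2}=\widetilde O(n^{-3/2}).$$

On $K$ we have $|f(x^\top w)|\le B(1+\|x\|_\infty)$. By Markov's inequality, with probability $1-1/n$, replacing $y$ by $y'=y-\chi$ changes the supremum by $\widetilde O(\eta)$.

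Write $y'=g_1(z)+\nu$, where $\nu=y-g(z)$. Both terms have $\|\cdot\|_{(2L)}$-norm $\widetilde O(1)$.

**Step 3: including the noise.** Put $Q(R)=\sup_{v\in RK}|(\mathbb E_n-\mathbb E)[y'e^{ix^\top v}]|$. We claim that

$$\|Q(R)\|_{(L)}=\widetilde O(\min(1,R\eta))\qquad\text{for }R\ge1.\tag{A.7}$$

The bound $\widetilde O(1)$ is immediate. The contribution of $g_1$ is $\widetilde O(R\eta)$ by (A.6) and Minkowski's inequality.

Given the covariates, the $\nu_t$ are independent and centered. Symmetrize with independent random signs $\sigma_t$. For $\varphi\in\{\sin,\cos-1\}$, apply (C.5) to the contractions $s\mapsto\nu_t\varphi(s/\nu_t)$, read as zero if $\nu_t=0$. This bounds the contribution of $\nu$ by a constant times

$$\|\mathbb E_n[\sigma\nu]\|_{(L)}+RB\,\Big\|\max_j\big|n^{-1}\textstyle\sum_t\sigma_t\nu_tx_{tj}\big|\Big\|_{(L)}.$$

By Khintchine's inequality and (C.1), this is $\widetilde O(RB/\sqrt n)$. This proves (A.7).

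**Step 4: the factor $f$.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f_0(s)=f(s)\vartheta(s/a)$. Then

$$|f(s)-f_0(s)|\le4(|s|-a/2)_+.$$

For $w\in K$, the variable $(|x^\top w|-a/2)_+$ has $\|\cdot\|_{(2)}$-norm $O(1/n)$. With probability $1-O(1/n)$, its empirical mean is $\widetilde O(\eta)$ uniformly on $K$ by Theorem 3.1, and $\max_t|y_t'|=\widetilde O(1)$. So $f-f_0$ contributes $\widetilde O(\eta)$ to the empirical term. By Cauchy–Schwarz, it contributes $\widetilde O(1/n)$ to the expectation.

Finally, $\int|f_0|\lesssim a^2$ and $f_0'$ has total variation $O(1)$. Hence the Fourier transform of $f_0$ is $O(\min(a^2,\zeta^{-2}))$. Since $v+\zeta w\in(1+|\zeta|)K$, the contribution of $f_0$ is at most a constant times

$$\int\min(a^2,\zeta^{-2})\,Q(1+|\zeta|)\,d\zeta.$$

Split the integral at $|\zeta|=1$ and $|\zeta|=\sqrt n$. By (A.7), its $\|\cdot\|_{(L)}$-norm is $\widetilde O(\eta)$. Markov's inequality finishes the proof. $\square$

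### A.4 Proof of Theorem 3.5

Here constants may depend on $(\Psi,D,k,\mu_k)$. Put $B=\|\beta\|_1$ and $\delta=\lambda B$. Condition (3.1) says that

$$\delta\le C_2^{-1/2}(LB)^{-(k-1)}.\tag{A.8}$$

By increasing $C_2$, we may assume that $\delta$ is below, and $L$ above, any given constant.

**Step 1: one event for all anchors.** The responses $y$, $z$ and $1$ all satisfy Assumption 3.2. Apply Theorem 3.3 to each, with $f(s)=1$ and with $f(s)=s$. All six deviations are $O(\delta/L)$.

For $v\in K$, we have $\mathbb Ee^{ix^\top v}\ge e^{-1/2}$ and $|c(v)|+|\alpha(v)|\lesssim1$. Hence $|\widehat c(v)-c(v)|\lesssim\delta/L$. Together with (2.1), this gives

$$|\mathbb E_n[(\widetilde y-\alpha(v)z)\,x^\top w]|\le\delta/2\qquad\text{for all }v,w\in K.$$

Let $(r,\alpha)$ be the real part or the imaginary part of $(\widetilde y,\alpha(v))$. By homogeneity, for all $v\in K$ and $w\in\mathbb R^p$,

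$$2\,|\mathbb E_n[(r-\alpha z)\,x^\top w]|\le\delta\|w\|_\Sigma+\lambda\|w\|_1.\tag{A.9}$$

Theorem 3.1 with $\ell_t=|\cdot|$ also gives

$$\big|\|w\|_{\rm emp}-\|w\|_\Sigma\big|\le\lambda\|w\|_1\qquad\text{for all }w.\tag{A.10}$$

These statements hold with probability $1-O(1/n)$. The rest of the proof is deterministic.

**Step 2: one Lasso fit.** Let $\Delta=\widehat b-\alpha\beta$ and $E=\|\Delta\|_\Sigma$. With $S=\mathrm{supp}(\beta)$, put $U=\min(|\alpha|B,\|\Delta_S\|_1)$. Then $\|\alpha\beta\|_1-\|\widehat b\|_1\le2U-\|\Delta\|_1$. Optimality in (2.3) and the bound (A.9) yield

$$\mathbb E_n(x^\top\Delta)^2+\lambda\|\Delta\|_1\le\delta E+4\lambda U.\tag{A.11}$$

By (A.10), $E^2\le\pi\,\mathbb E_n(x^\top\Delta)^2+2\lambda^2\|\Delta\|_1^2$. Insert (A.11), and use $\delta\le1/4$ and $\lambda U\le\delta|\alpha|\le1$. We obtain $E^2\lesssim\delta^2+\lambda U$. Then (A.11) and (A.10) give

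$$\|\widehat b\|_1\lesssim B(|\alpha|+\delta),\qquad E+\big|\|\widehat b\|_{\rm emp}-|\alpha|\big|\lesssim\delta+\sqrt{\delta|\alpha|}.\tag{A.12}$$

In the sparse case, $U\le\sqrt{s/\phi}\,E$ and $B\le\sqrt{s/\phi}$. The last bound in (A.12) may then be replaced by $\lambda\sqrt{s/\phi}$.

**Step 3: selection.** Suppose $V\subseteq K$ contains an anchor with $|\alpha(v)|\ge\alpha_*$, where $\alpha_*/\delta$ exceeds a large constant. One of its two fits has $|\alpha|\ge\alpha_*/\sqrt2$.

By (A.12), every fit satisfies $|\|\widehat b\|_{\rm emp}-|\alpha||\le|\alpha|/4+O(\delta)$. The selected fit therefore has $|\alpha|\ge\alpha_*/3$ and $\|\widehat b\|_{\rm emp}\ge|\alpha|/2$. Dividing (A.12) by $\|\widehat b\|_{\rm emp}$ gives

$$\|\mathrm{Fit}(V)\|_1\lesssim B,\qquad\mathrm{dist}(\mathrm{Fit}(V),\beta)\lesssim\sqrt{\delta/\alpha_*}.\tag{A.13}$$

In the sparse case, the distance is also $O(\lambda\sqrt{s/\phi}/\alpha_*)$.

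**Step 4: the two stages.** Some $j$ has $|(\Sigma\beta)_j|\ge1/B$. By (2.2), the first stage has $\alpha_*\gtrsim(LB)^{-(k-1)}$. By (A.8) and (A.13), we get $\mathrm{dist}(\beta^{(0)},\beta)\le1/2$ and $\|\beta^{(0)}\|_1\lesssim B$.

Thus $v=\beta^{(0)}/L$ lies in $K$, with $\|v\|_\Sigma\le c_0$ and $|\beta^\top\Sigma v|\ge1/(2L)$. The second stage then has $\alpha_*\gtrsim L^{-(k-1)}$, and Step 3 gives both claims. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 2.1

Since $|\mu_m|\le\|y\|_{(2)}\sqrt{m!}$, the function $G$ is entire. The Hermite generating function gives $G(\zeta)=\mathbb E[g(z)e^{\zeta z-\zeta^2/2}]$.

Let $\rho=\beta^\top\Sigma v$. The variable $x^\top v-\rho z$ is independent of $(z,y)$ and has variance $\|v\|_\Sigma^2-\rho^2$. Hence

$$\mathbb E[ye^{ix^\top v}]=G(i\beta^\top\Sigma v)\,\mathbb E[e^{ix^\top v}].$$

Differentiating in $v$ gives (2.1). For $|\rho|\le1$, we have

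$$G'(i\rho)=\mu_k(i\rho)^{k-1}/(k-1)!+O(\|y\|_{(2)}|\rho|^k).$$

Since $|\rho|\le\|v\|_\Sigma$, this proves (2.2). $\square$

### B.2 Proof of Proposition 4.1

Index time by pairs $(a,i)\in\mathbb Z_m^2$ in lexicographic order, so that $a$ labels a block of $m$ consecutive times. Let $u_{a,i}$ and $u'_{a,i}$ be independent standard Gaussians, and let $S$ be an $m\times m$ Hadamard matrix. Define

$$x_{(a,i)}=\big((u_{a,i+j})_{j\in\mathbb Z_m},\ (S_{aj}u'_{a,i})_{j\in\mathbb Z_m}\big).$$

Each feature is i.i.d. $N(0,1)$. For $b\in\{0,1\}^m$, the vector $v_b=(m^{-1/2}\mathbf 1,\ m^{-1}S^\top b)$ has $\|v_b\|_1\le2\sqrt m=B$, and

$$x_{(a,i)}^\top v_b=U_a+b_au'_{a,i},\qquad U_a=m^{-1/2}\sum_ju_{a,j}.$$

By symmetry, $\mathbb E\sin(x_t^\top v)=0$ for every fixed $v$. Now choose $b_a=\mathbb 1\{\sin U_a<0\}$. The expected empirical mean at this $v_b$ is $(1-e^{-1/2})\,\mathbb E(\sin U_0)_+>0$, which proves the first claim.

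For the second claim, concatenate independent copies of this design along $\mathbb Z$, and shift time by a uniform element of $\{0,\dots,n-1\}$. The result is stationary, and each feature is still i.i.d. $N(0,1)$. The times $1,\dots,n$ contain at least $m-1$ complete blocks with distinct labels. Choose $b_a$ as before on those blocks, and set $b_a=0$ otherwise. This retains at least half of the expectation. $\square$

## C Concentration Tools

Let $q\ge2$, and let $\sigma_i$ be independent random signs. Bounding a maximum by a sum shows that, for any random variables $X_1,\dots,X_m$,

$$\big\|\max_i|X_i|\big\|_{(q)}\le e\max_i\|X_i\|_{(q+\log m)}.\tag{C.1}$$

For a Lipschitz function $F$ of a standard Gaussian vector (Pisier, 1986, Theorem 2.2),

$$\|F-\mathbb EF\|_{(q)}\lesssim\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{(q)}.\tag{C.2}$$

Let $(X_A)$ be indexed by a finite set $\mathcal C$ of equivariant matrices with diameter $\Delta$. Suppose $\|X_A-X_{A'}\|_{(r)}\le\sqrt r\,\|A-A'\|$ for all $r\ge2$. Integrating Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives

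$$\Big\|\max_{A,A'\in\mathcal C}|X_A-X_{A'}|\Big\|_{(q)}\lesssim\int_0^\Delta\sqrt{\log\mathcal N(\mathcal C,\tau)}\,d\tau+\sqrt q\,\Delta.\tag{C.3}$$

For fixed $N\times d$ matrices $A_i$ (Tropp, 2015, Theorem 4.1.1),

$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|\le\Big(2\log(N+d)\sum_i\|A_i\|^2\Big)^{1/2}.\tag{C.4}$$

For a bounded set $\mathcal S\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$ (Ledoux and Talagrand, 1991, Theorem 4.12),

$$\Big\|\sup_{s\in\mathcal S}\Big|\sum_i\sigma_i\varphi_i(s_i)\Big|\Big\|_{(q)}\le2\,\Big\|\sup_{s\in\mathcal S}\Big|\sum_i\sigma_is_i\Big|\Big\|_{(q)}.\tag{C.5}$$
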